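# Weak Duality for Verified Bounds: A Short Proof of Jansson's Termination Criterion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite programming, ill-posed problems, verified error bounds, weak duality

**AMS Subject classification:** primary 90C22, secondary 65G20

## Abstract

Under primal and dual boundedness qualifications, Jansson obtained rigorous bounds for the optimal values of a semidefinite program, and from them a termination criterion that does not need Slater's condition. We derive both bounds and all stated properties of the criterion from one inequality. It says that the lower bound is at most the upper bound at every pair of points, feasible or not, whose sizes are within the weights used in the bounds. Its proof averages an inequality between real numbers. Infeasible problems, unattained optimal values and infinite weights need no separate arguments.

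## 1 Introduction

A semidefinite solver returns approximations that are usually slightly infeasible. Their objective values therefore need not bound the optimal value, and on an ill-posed problem they can be far from it. Jansson [4] corrects the two objective values by weighted measures of infeasibility. Provided the weights bound some sequence of nearly optimal solutions, this gives an upper bound for the dual optimal value [4, Theorem 1] and a lower bound for the primal one [4, Theorem 2]. The normalized difference of the bounds is his termination residual, and the main result [4, Theorem 3] lists six of its properties.

Our goal is a shorter proof of these three theorems under their original hypotheses. We reverse the usual order of the argument. We first show that the two corrected values satisfy weak duality *with each other*, and this statement involves neither optimal values nor feasibility. At a feasible point the correction vanishes. Hence making either point feasible proves the bound attached to the other.

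Bounds of this kind go back to Jansson [3] and to Neumaier and Shcherbina [8] in linear programming; see Lange [7] for a survey. The closest proofs for semidefinite programs are the following.

- In [4] each bound has its own proof, with an $\varepsilon$-optimal solution, an expansion of the objective, a spectral estimate, and case distinctions for infeasibility and infinite weights.
- Jansson, Chaykin and Keil [6, Lemma 3.1 and Theorem 3.2] obtain the lower bound from a trace estimate in which one matrix is positive semidefinite. This argument is reproduced in [1, Section 4.1].
- Jansson [5, Section 4] gives the shortest treatment of both bounds that we know. It works with general cones, and uses three lemmas on ordered spaces followed by a separate $\varepsilon$-argument for each bound. The eigenvalue formulas of [4] then require a further spectral step.

These proofs are elementary as well, so our gain is one of economy. We use one identity and one trace estimate for both bounds together. The spectral theorem is the only prerequisite, and neither the ordinary weak duality theorem nor the self-duality of the semidefinite cone is used.

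The ingredients are classical. Identity (8) is the one behind ordinary weak duality. Averaging over squared inner products of eigenvectors is the device of Hoffman and Wielandt [2]. Estimate (10) is a two-sided form of [6, Lemma 3.1]. Our contribution is the reduction of the three theorems to Theorem 1 below, which we have not seen stated elsewhere.

Section 2 illustrates the inequality on a small problem, and Section 3 contains the statements and complete proofs. Section 4 treats computable versions of the bounds, and Section 5 concludes.

## 2 Example

The following problem is the leading $2\times2$ part of the example in [4, Section 2] at $\delta=0$. We use the notation defined in Section 3; no proof depends on this section. The primal problem

$$
\min X_{12}\quad\text{s.t.}\quad -X_{12}=1,\quad X_{11}=0,\quad X\succeq0
$$

is infeasible. Its dual

$$
\max y_1\quad\text{s.t.}\quad D=\begin{pmatrix}-y_2&\frac{1+y_1}{2}\\ \frac{1+y_1}{2}&0\end{pmatrix}\succeq0
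$$

has the feasible set $y_1=-1$, $y_2\le0$. Thus $f_p^*=+\infty$ and $f_d^*=-1$. The weights $\overline y=(1,2)$, $\varrho=2$ and any $\overline x\ge0$ satisfy the assumptions of Theorem 2. Take

$$
\widetilde X=\begin{pmatrix}\frac12&-1\\-1&2\end{pmatrix},\qquad \widetilde y=(1,-\tfrac32).
$$

The eigenvalues of $\widetilde X$ are $0$ and $\frac52$, and those of $D(\widetilde y)$ are $-\frac12$ and $2$. The objective values, $-1$ for the primal and $1$ for the dual, violate weak duality. With $l=1$ the corrected values are

$$
\overline f(\widetilde X)=0,\qquad \underline f(\widetilde y)=1-\overline x/2 .
$$

For $\overline x=\frac52$ both points lie within the weights, and the order is restored, as Theorem 1 predicts. For $\overline x=1$ we get $\underline f>\overline f$, which certifies a duality gap. So the size conditions in Theorem 1 cannot simply be omitted. In the proof of Theorem 2 we meet them by setting the unused weights to $+\infty$.

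## 3 Basic Theory

Let $C_j$, $A_{ij}$, $X_j$ be real symmetric matrices of order $s_j$, for $i=1,\dots,m$ and $j=1,\dots,n$, and let $b,y\in\mathbf R^m$. We write $P=(A,b,C)$, $X=(X_j)$, $\langle U,V\rangle=\operatorname{trace}(UV)$ and $\langle C,X\rangle=\sum_j\langle C_j,X_j\rangle$. With

$$
r_i(X):=b_i-\sum_j\langle A_{ij},X_j\rangle,\qquad D_j(y):=C_j-\sum_i y_iA_{ij},
\tag{1}
$$

the primal and dual optimal values are

$$
\begin{aligned}
f_p^*&:=\inf\{\langle C,X\rangle:\ r_i(X)=0,\ X_j\succeq0\ \text{ for all } i,j\},\\
f_d^*&:=\sup\{b^Ty:\ D_j(y)\succeq0\ \text{ for all } j\}.
\end{aligned}
$$

An empty feasible set gives $f_p^*=+\infty$ or $f_d^*=-\infty$, respectively. Throughout, $t^-:=\min(0,t)$ and $0\cdot\infty:=0$.

For arbitrary $X$ and $y$, abbreviate $r_i=r_i(X)$ and $D_j=D_j(y)$, and put $\lambda_j:=\lambda_{\min}(X_j)$ and $d_j:=\lambda_{\min}(D_j)$. Let $k_j$ and $l_j$ be integers such that $X_j$ has at most $k_j$, and $D_j$ at most $l_j$, negative eigenvalues, counted with multiplicity. For *weights* $\overline x_j,\overline y_i,\varrho_j\in[0,+\infty]$, the corrected objective values of [4] are

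$$
\overline f(X):=\langle C,X\rangle+\sum_j k_j|\lambda_j^-|\varrho_j+\sum_i|r_i|\overline y_i,
\tag{2}
$$

$$
\underline f(y):=b^Ty-\sum_j l_j|d_j^-|\overline x_j .
\tag{3}
$$

At feasible points the corrections vanish, whatever the weights:

$$
\overline f(X)=\langle C,X\rangle\quad\text{for primal feasible }X,
\tag{4}
$$

$$
\underline f(y)=b^Ty\quad\text{for dual feasible }y.
\tag{5}
$$

**Theorem 1** *Let $X$ and $y$ be any points, feasible or not, such that*

$$
\lambda_{\max}(X_j)\le\overline x_j,\qquad |y_i|\le\overline y_i,\qquad \lambda_{\max}(D_j)\le\varrho_j\qquad\text{for all } i,j.
\tag{6}
$$

*Then*

$$
\underline f(y)\le\overline f(X).
\tag{7}
$$

**Proof.** By (1),

$$
b^Ty-\langle C,X\rangle=\sum_i r_iy_i-\sum_j\langle D_j,X_j\rangle,
\tag{8}
$$

and $r_iy_i\le|r_i|\overline y_i$. Fix $j$, and write $X_j=\sum_\sigma\xi_\sigma u_\sigma u_\sigma^T$ and $D_j=\sum_\tau\eta_\tau v_\tau v_\tau^T$ with orthonormal bases $(u_\sigma)$ and $(v_\tau)$. Then

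$$
-\xi_\sigma\eta_\tau\le|\xi_\sigma^-|\,\varrho_j+|\eta_\tau^-|\,\overline x_j .
\tag{9}
$$

Indeed, the left side is positive only if one eigenvalue is negative and the other positive, and (6) bounds the positive one. Multiply (9) by $(u_\sigma^Tv_\tau)^2$ and sum. These multipliers add up to $1$ over either index, so

$$
\begin{aligned}
-\langle D_j,X_j\rangle=-\sum_{\sigma,\tau}\xi_\sigma\eta_\tau(u_\sigma^Tv_\tau)^2
&\le\varrho_j\sum_\sigma|\xi_\sigma^-|+\overline x_j\sum_\tau|\eta_\tau^-|\\
&\le k_j|\lambda_j^-|\varrho_j+l_j|d_j^-|\overline x_j .
\end{aligned}
\tag{10}
$$

Substitution into (8) gives (7). ∎

We now recall the boundedness qualifications of [4]. Let

$$
\begin{aligned}
F_p&:=\{X\text{ primal feasible}:\ \lambda_{\max}(X_j)\le\overline x_j\text{ for all }j\},\\
F_d&:=\{y\text{ dual feasible}:\ |y_i|\le\overline y_i\text{ for all }i\}.
\end{aligned}
$$

The *primal boundedness qualification* (PBQ) holds if the primal problem is infeasible, or if $f_p^*$ is finite and $F_p$ contains an $\varepsilon$-optimal point for each $\varepsilon>0$. The *dual boundedness qualification* (DBQ) is the same condition for the dual problem, $f_d^*$ and $F_d$. In either alternative, they give respectively

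$$
f_p^*=\inf_{X\in F_p}\langle C,X\rangle,\qquad f_d^*=\sup_{y\in F_d}b^Ty .
\tag{11}
$$

We call $\varrho=(\varrho_j)$ *admissible* if $\lambda_{\max}(D_j(y))\le\varrho_j$ for all $y\in F_d$ and all $j$. The choice made in [4],

$$
\varrho_j=\sup\{\lambda_{\max}(D_j(y)):\ -\overline y\le y\le\overline y,\ D_j(y)\succeq0\},
\tag{12}
$$

is admissible, and so is anything larger. We read (12) as $0$ if the set is empty, which under DBQ happens only for an infeasible dual problem.

From now on $\widetilde X$ and $\widetilde y$ are arbitrary approximations, and $r_i,\lambda_j,k_j,d_j,l_j$ refer to them. The next result contains Theorems 1 and 2 of [4].

**Theorem 2** (Jansson)

*(a) If DBQ holds and $\varrho$ is admissible, then $f_d^*\le\overline f(\widetilde X)$. This bound is finite if*

$$
r_i=0\ \text{ whenever }\overline y_i=+\infty,\qquad \lambda_j\ge0\ \text{ whenever }\varrho_j=+\infty .
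\tag{13}
$$

*If $\widetilde X$ is feasible, then also $f_p^*\le\overline f(\widetilde X)$, with equality if $\widetilde X$ is optimal.*

*(b) If PBQ holds, then $\underline f(\widetilde y)\le f_p^*$. This bound is finite if*

$$
d_j\ge0\ \text{ whenever }\overline x_j=+\infty .
\tag{14}
$$

*If $\widetilde y$ is feasible, then also $\underline f(\widetilde y)\le f_d^*$, with equality if $\widetilde y$ is optimal.*

**Proof.** (a) Formula (2) does not contain $\overline x$, so we may apply Theorem 1 with all $\overline x_j=+\infty$. For $y\in F_d$ it gives $b^Ty=\underline f(y)\le\overline f(\widetilde X)$. Take the supremum and use (11).

(b) Formula (3) does not contain $\overline y$ or $\varrho$, so we may set these weights to $+\infty$. For $X\in F_p$, Theorem 1 gives $\underline f(\widetilde y)\le\overline f(X)=\langle C,X\rangle$. Take the infimum and use (11).

Under (13) and (14), each infinite weight is multiplied by zero. The assertions for feasible and optimal points follow from (4) and (5). ∎

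For $P\ne0$ and any fixed norm on the data, the termination residual is

$$
r^*:=\bigl(\overline f(\widetilde X)-\underline f(\widetilde y)\bigr)/\|P\| .
$$

We write $g:=\langle C,\widetilde X\rangle-b^T\widetilde y$ for the uncorrected gap. The following is Theorem 3 of [4], without the hypothesis $r^*\ge0$ in (iii) and (iv), which is not needed.

**Theorem 3** (Jansson) *Assume PBQ, DBQ, (13) and (14), and let $\varrho$ be admissible.*

*(i) The residual is finite, and*

$$
\|P\|\,r^*=g+\sum_j k_j|\lambda_j^-|\varrho_j+\sum_j l_j|d_j^-|\overline x_j+\sum_i|r_i|\overline y_i .
\tag{15}
$$

*(ii) For optimal $\widetilde X$ and $\widetilde y$ we have $r^*=(f_p^*-f_d^*)/\|P\|$, which is zero when there is no duality gap.*

*(iii) If $g\ge0$ and $r^*\le\varepsilon$, then $g$, $|\lambda_j^-|\varrho_j$, $|d_j^-|\overline x_j$ and $|r_i|\overline y_i$ lie in $[0,\varepsilon\|P\|]$ for all $i,j$.*

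*(iv) If there is no duality gap, then $\underline f(\widetilde y)\le f_p^*=f_d^*\le\overline f(\widetilde X)$.*

*(v) If $r^*<0$, then $f_p^*-f_d^*\ge|r^*|\,\|P\|>0$.*

*(vi) The residual is scale-independent: it is unchanged when $P$ is replaced by $\alpha P$ with $\alpha>0$, and $\varrho$ by $\alpha\varrho$. For the choice (12), this change of $\varrho$ is automatic.*

**Proof.** Subtracting (3) from (2) gives (15), and both bounds are finite by Theorem 2. This is (i), and (4) and (5) give (ii).

In (iii) all terms on the right of (15) are nonnegative, so none exceeds $\varepsilon\|P\|$. The factors $k_j$ and $l_j$ may be dropped, because $k_j\ge1$ when $\lambda_j<0$ and $l_j\ge1$ when $d_j<0$.

By Theorem 2, $\underline f(\widetilde y)\le f_p^*$ and $f_d^*\le\overline f(\widetilde X)$. These inequalities give (iv), and subtracting them gives $f_p^*-f_d^*\ge-\|P\|r^*$, hence (v).

Finally, scaling leaves the feasible sets and $\widetilde X,\widetilde y,\overline x,\overline y,\lambda_j,k_j,l_j$ unchanged. It multiplies $g$, $r_i$, $D_j$, $d_j$, $\varrho_j$ and $\|P\|$ by $\alpha$. So $\alpha$ cancels in (15), which proves (vi). ∎

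## 4 Verification

A floating point computation supplies only enclosures of the quantities in (2) and (3). Suppose that $\lambda_j$ and $d_j$ are replaced by lower bounds, and $|r_i|$ and $\varrho_j$ by upper bounds. Then $\overline f$ can only increase and $\underline f$ can only decrease. Hence Theorem 1, the inequalities of Theorem 2, and parts (iv) and (v) of Theorem 3 remain valid. The bounds stay finite if the replacements satisfy (13) and (14). This covers the computable versions in [4], where one can always take $k_j=l_j=s_j$.

Theorem 1 also determines the sign of the residual for the weights proposed in [4, Sections 5 and 6]. These are

$$
\overline x_j=\mu\,\lambda_{\max}(\widetilde X_j),\qquad \overline y_i=\mu|\widetilde y_i|,\qquad
\varrho_j\ge\lambda_{\max}(U_j),\qquad U_j:=|C_j|+\sum_i\overline y_i|A_{ij}|,
$$

with absolute values taken entrywise. Assume $\mu\ge1$ and $\lambda_{\max}(\widetilde X_j)\ge0$ for all $j$. For every unit vector $v$,

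$$
v^TD_j(\widetilde y)v\le|v|^TU_j|v|\le\varrho_j ,
$$

so the pair $\widetilde X,\widetilde y$ satisfies (6). Therefore $r^*\ge0$, whether or not PBQ and DBQ hold. With these weights, case (v) of Theorem 3 never occurs, and a nonnegative residual is no evidence that the qualifications are satisfied.

## 5 Conclusion

The corrected objective values satisfy weak duality at all points within the weights, by the scalar inequality (9). Under the boundedness qualifications, the two rigorous bounds of [4] are the special cases in which one point is feasible. The properties of the termination residual then follow by subtraction.
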